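\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{node2vec random walks on random graphs with communities:\\ power laws, localization \& slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

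\begin{document}
\maketitle

\begin{abstract}
The stationary distribution of the node2vec random walk is known explicitly on regular graphs and on graphs built from symmetric households. In both cases, if the degrees are bounded, all nodes have comparable mass. We show that this breaks down on sparse random graphs whose communities are not symmetric. On the hierarchical configuration model with arbitrary bounded communities, some of them dead ends, the walk is governed by one explicit exponent $\kappa$. The rescaled stationary distribution has a local limit with tail of order $t^{-\kappa}$, and the Ces\`aro mixing time is $n^{1/\kappa+o(1)}$. At $\kappa=1$ there is a localization transition. For $\kappa>1$ every set of $o(n)$ nodes has vanishing mass. For $\kappa<1$ a bounded number of nodes carries almost all the mass, and under a non-lattice condition the masses of the traps converge to a Poisson--Dirichlet law. Localization can occur at maximum degree four whenever triangle moves and forward moves have different weights. No form of detailed balance is assumed.
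\end{abstract}

\section{Introduction: triangles, communities and traps}

A random walk is useful for sampling a network to the extent that one knows where it spends its time. The simple and the non-backtracking random walk visit nodes in proportion to their degrees. The node2vec random walk~\cite{GL}, which produces the training data of the embedding algorithm of the same name, gives weight $\alpha$ to backtracking, weight $\beta$ to closing a triangle and weight $\gamma$ to every other move. The degree formula survives when $\beta=\gamma$~\cite{MM}. However, it is the choice $\beta\ne\gamma$ that lets the user trade local against global exploration, and its effect on the stationary distribution is much less understood.

Two families of graphs have been solved for $\beta\neq\gamma$. Schroeder and Stegehuis~\cite{SS} treat household models, in which every community is vertex-transitive and every node has one outside edge. They also compute the stationary distribution on a single triangle with unequal numbers of outside edges. Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} develop the edge and wedge representations of the walk, isolate a directed form of detailed balance, and find the stationary distribution on regular graphs. In both families, for bounded degrees, the parameters change the mass of a node by at most a constant factor.

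This paper asks what happens on a typical clustered network, where no symmetry is available. We use the hierarchical configuration model~\cite{HLS}, in which small communities of arbitrary shape are joined at random. Examples include the random household models of~\cite{SS} and those used in epidemiology~\cite{BST}, with bounded sizes and degrees. The answer differs qualitatively from the solved cases. An asymmetric community pushes the walk towards some of its exits. These pushes multiply along paths, and rare peripheral trees collect a polynomially large share of the mass, or nearly all of it.

Trapping of this kind is classical for random walks in random environments on infinite graphs, see~\cite{KKS,LP,Aid} and the survey~\cite{BF}, and our exponent is of Kesten type. On a finite graph there is a further difficulty: the chain is not reversible, and its invariant measure is unknown. For random digraphs with bounded degrees, all at least two, this was overcome in~\cite{BCS,CQ}, and the largest stationary mass is within a polylogarithmic factor of $1/n$. We borrow from these works the technique of exploring the graph with several walkers. Closest to our setting is the work of Dubail~\cite{Dub} on non-reversible chains glued by a random matching. Under assumptions that exclude dead ends, he proves cutoff from typical states and a polylogarithmic worst-case mixing time. For the simple random walk dead ends are harmless too: on the supercritical Erd\H{o}s--R\'enyi giant it mixes in time of order $\log^2n$~\cite{BKW,FR}.

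\paragraph{Main contributions and paper organization}
Section~\ref{sec:model} introduces the model, a Markovian representation on the edges between communities, and the exponent $\kappa$. Section~\ref{sec:results} states the three main results. Theorem~\ref{thm:local} gives the local limit of the stationary distribution and its power law, Theorem~\ref{thm:transition} gives the localization transition, and Theorem~\ref{thm:mixing} gives the mixing time. In Section~\ref{sec:examples} we compute $\kappa$ in examples, including cliques with arbitrary numbers of outside edges.

The proofs measure time by the number of communities discovered, a clock that traps cannot slow down. Walkers started everywhere and stopped by this clock produce an almost invariant measure. A convexity inequality and expansion show that it matches the true invariant measure at most nodes, and a stopping rule that spreads out every initial state controls the remaining ones. Section~\ref{sec:tree} contains the estimates on the limit tree, Section~\ref{sec:finite} those on the finite graph, and Section~\ref{sec:traps} completes the proofs.

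\section{The model and its Markovian representation}\label{sec:model}

Fix $\alpha,\beta,\gamma>0$. After a step from $u$ to $v$, the node2vec random walk moves to a neighbor $v'$ of $v$ with probability proportional to $\alpha$ if $v'=u$, to $\beta$ if $v'$ is adjacent to $u$, and to $\gamma$ otherwise. The directed edges it traverses form a Markov chain with kernel $\vec P$. On a finite connected graph this chain has a unique stationary law $\vec\pi$, and $\pi(v)=\sum_u\vec\pi(u,v)$ is the \emph{stationary distribution} of the walk.

\begin{definition}[Hierarchical configuration model]
A \emph{type} is a finite connected simple graph $H$ with $k_H\ge1$ labelled half-edges, called \emph{ports}, attached to its nodes. Fix finitely many types and frequencies $p_H>0$ summing to one. Take $n$ \emph{communities}, of which $p_Hn+O(n^{2/3})$ have type $H$, with an even total number $N$ of ports. Match the ports uniformly at random. We write $\bar x$ for the partner of $x$ and call the edge $\{x,\bar x\}$ a \emph{link}. Contracting the communities gives a configuration model $\Gamma_n$, which we condition to have no cycle of length at most three. Its largest component is the \emph{giant}, and $G_n$ is the corresponding uncontracted graph, with node set $V_n$.
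\end{definition}

The conditioning event has probability bounded away from zero. It makes $G_n$ simple and keeps all triangles inside communities. We put $\bar k=\sum_Hp_Hk_H$ and assume that
\begin{equation}\label{eq:assume}
\sum_Hp_Hk_H(k_H-2)>0\qquad\text{and}\qquad k_H=1\text{ for some }H .
\end{equation}
So the giant has linear size and has dead ends.

\paragraph{The limit tree}
A \emph{branch} $\sT$ is a random tree of communities. Its root has type $H$ and \emph{entry port} $i$ with probability $p_H/\bar k$ for each pair $(H,i)$. Every other port of the root is linked to the entry port of an independent branch. By~\eqref{eq:assume}, the probability $q$ that $\sT$ is finite is the solution in $(0,1)$ of $\bar kq=\sum_Hp_Hk_Hq^{k_H-1}$. Let $\sT^*$ be $\sT$ conditioned to be finite. Let $\TT$ consist of a root community with law $(p_H)$ and an independent branch at each of its ports.

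The local limit $(G_\infty,o)$ of $G_n$ is obtained by conditioning $\TT$ to be infinite, biasing it by the number of nodes of the root community, and choosing $o$ uniformly in that community. Rooted graphs are always understood to carry their communities and port labels.

\paragraph{Port Markovian representation}
A link lies in no triangle. Hence the probability $S_H(i,j)$ that the walk, having entered a community of type $H$ through port $i$, first leaves it through port $j$ does not depend on the rest of the graph. The ports through which the walk enters communities therefore form a Markov chain $Y$ with kernel
\begin{equation}\label{eq:P}
P(x,\bar y)=S_H(x,y)\qquad\text{for ports $x,y$ of the same community, of type $H$}.
\end{equation}
Let $\mu$ be its invariant measure on the giant, normalized so that the average of $\mu/(1+\mu)$ over the ports of the giant is $1/2$. For a community $U$ we write $\mu(U)=\sum_{x\in U}\mu(x)$, the sum being over its ports. Let $\vartheta(x,v)$ be the expected number of visits to the node $v$ of $U$ during a stay in $U$ that begins at $x$. Then
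\begin{equation}\label{eq:pullback}
\pi(v)=\frac{w(v)}{Z_n},\qquad w(v)=\sum_{x\in U}\mu(x)\vartheta(x,v)\asymp\mu(U),\qquad Z_n=\sum_{v\in V_n}w(v).
\end{equation}

The matrix $S_H$ is positive. Let $\rho_H$ be its stationary vector, and define the \emph{gains}
\[
A_H(i,j)=\rho_H(j)/\rho_H(i).
\]
In a branch, give the root the weight $\omega=1$. If $U$ has type $H$ and entry port $i$, give its child at port $j$ the weight $\omega(U)A_H(i,j)$.

We say that a port $y$ \emph{carries a pendant tree} if its link is a cut edge of $\Gamma_n$ and the side containing $\bar y$ is a tree. A cut edge is crossed equally often in both directions, so $\mu(x)=\mu(\bar x)$ at every port $x$ of such a tree. By~\eqref{eq:P}, the restriction of $\mu$ to each of its communities is then a multiple of $\rho_H$. Consequently,
\begin{equation}\label{eq:cascade}
\mu(\text{entry port of }U)=\mu(y)\,\omega(U)\qquad\text{for all $U$ in the pendant tree.}
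\end{equation}

\begin{definition}[Trapping exponent]
The model is \emph{balanced} if all gains equal one. Otherwise, $\kappa$ is the positive solution of $m(\kappa)=1$, where
\begin{equation}\label{eq:m}
m(s)=\frac1{\bar k}\sum_Hp_H\,q^{k_H-2}\sum_{i\ne j}A_H(i,j)^s .
\end{equation}
\end{definition}

Here $m(s)$ is the expected sum of $\omega^s$ over the first generation of $\sT^*$. Since $\sT^*$ is subcritical, $m(0)<1$. In an unbalanced model $m$ is even, strictly convex and unbounded. So $\kappa\in(0,\infty)$ is well defined and $m'(\kappa)>0$. In a balanced model $\mu\equiv1$, and~\eqref{eq:pullback} is an explicit formula with $\pi(v)\asymp1/n$.

\section{Main results}\label{sec:results}

From now on the model satisfies~\eqref{eq:assume} and is not balanced. Let $o_n$ be a uniform node of $G_n$, and let $B_d(v)$ be the rooted ball of radius $d$ around $v$. We write $\xi_n\asymp_\PP a_n$ if $\log(\xi_n/a_n)$ is tight, and whp for ``with probability tending to one''.

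The first result says that, up to one global factor, the mass of a typical node is determined by its neighborhood and follows a power law.

\begin{theorem}[Local limit and power law]\label{thm:local}
There is a measurable function $W=W(G_\infty,o)\in(0,\infty)$ such that, for every $d$ and every bounded continuous $f$,
\begin{equation}\label{eq:local}
\frac1{|V_n|}\sum_{v\in V_n}f\bigl(B_d(v),Z_n\pi(v)\bigr)\xrightarrow{\ \PP\ }\EE f\bigl(B_d(o),W\bigr).
\end{equation}
Moreover, $\PP(W>t)\asymp t^{-\kappa}$ for $t\ge1$.
\end{theorem}

The proof identifies $W$. Start one walker at every port of $G_\infty$, and stop each one when it has seen $k$ communities. Then $W$ is the limit in probability of the expected total time spent at $o$, divided by a deterministic constant of order $k$.

Whether the typical nodes carry the mass depends on $\kappa$. The \emph{core} is the $2$-core of the giant. Deleting it from the giant leaves finite trees of communities, which we call \emph{traps}. For $0<\kappa<1$, the Poisson--Dirichlet law $\mathrm{PD}(\kappa,0)$ is the law of the ranked points of a Poisson process of intensity $t^{-\kappa-1}dt$ on $(0,\infty)$, divided by their sum~\cite{PY}.

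\begin{theorem}[node2vec localization transition]\label{thm:transition}
\leavevmode
\begin{enumerate}
\item[$(i)$] If $\kappa>1$, then $|V_n|\pi(o_n)$ converges in distribution to $W/\EE W$, all sets of $o(n)$ nodes have mass $o_\PP(1)$, and $\max_v\pi(v)\asymp_\PP n^{1/\kappa-1}$.
\item[$(ii)$] If $\kappa=1$, then both $n\pi(o_n)$ and $\max_v\pi(v)$ tend to zero in probability.
\item[$(iii)$] If $\kappa<1$, then $\pi(o_n)\asymp_\PP n^{-1/\kappa}$, and for every $\eps>0$ there is an integer $k$ such that
\[
\liminf_{n\to\infty}\PP\bigl(\text{some $k$ nodes have total mass at least }1-\eps\bigr)\ge1-\eps .
\]
If moreover the numbers $\log A_H(i,j)$ generate a dense subgroup of $\mathbb R$, then the ranked masses of the traps converge in distribution to $\mathrm{PD}(\kappa,0)$.
\end{enumerate}
\end{theorem}

The same exponent determines how long the walk must run before its expected visit frequencies are close to stationary. Define the Ces\`aro mixing time
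\[
t_{\rm mix}=\min\Bigl\{t:\ \max_e\Bigl\|\frac1t\sum_{j<t}\vec P^j(e,\cdot)-\vec\pi\Bigr\|_{\rm TV}\le\frac14\Bigr\}.
\]

\begin{theorem}[Polynomial mixing]\label{thm:mixing}
We have $\log t_{\rm mix}/\log n\to1/\kappa$ in probability.
\end{theorem}

\begin{remark}[Ordinary mixing time]
The proof of the lower bound also applies to the ordinary total variation mixing time. The upper bound is proved only for the Ces\`aro version.
\end{remark}

\section{Discussion and Examples}\label{sec:examples}

The previously solved cases are all balanced. For $\beta=\gamma$, and for regular graphs, the formulas of~\cite{MM,ABSS} give every directed link the same mass. For the households of~\cite{SS}, the vector $\rho_H$ is uniform by symmetry.

Directed detailed balance would force $\vec\pi(u,v)=\vec\pi(v,u)$, see~\cite{ABSS}. By the argument for~\eqref{eq:cascade}, the gains would then have to multiply to one around every cycle of the giant. Nothing enforces this in an unbalanced model, and we have no closed formula for $\mu$ on the core. The exponent $\kappa$, however, only requires solving one finite linear system for each type.

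\begin{example}[Cliques]\label{ex:clique}
Let $H$ be a clique on $h\ge2$ nodes in which node $v$ has $a_v$ ports. Then
\begin{equation}\label{eq:clique}
\rho_H(\text{a port at }v)\ \propto\ b_v\coloneqq\frac{\alpha+(h-2)\gamma+a_v\gamma}{\alpha+(h-2)\beta+a_v\gamma}.
\end{equation}
To see this, close each port with a leaf. Give mass $1$ to every directed edge of the clique, and mass $b_v$ to both orientations of every port edge at $v$. The numerator and the denominator of $b_v$ are the total weights of the moves available at $v$ after arriving from a leaf and from the clique, respectively. So the flow along a wedge $(u,v,u')$ is its node2vec weight divided by the denominator of $b_v$. This is symmetric in $u$ and $u'$, and summing over $u$ shows that the measure is invariant. Its restriction to the incoming port edges is therefore $S_H$-invariant.

For $h=3$ this recovers~\cite[Theorem 4.2]{SS}, and for larger $h$ it gives the extension anticipated there. By~\eqref{eq:clique}, a model with $\beta\ne\gamma$ is unbalanced as soon as one type is a clique of size at least three in which two nodes have different positive numbers of ports.
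\end{example}

\begin{example}[An explicit transition]\label{ex:transition}
Take a triangle whose nodes have $2$, $1$ and $0$ ports, with frequency $p\in(1/4,1)$, and a single node with one port, with frequency $1-p$. The maximum degree is four and $q=(1-p)/(3p)$. From~\eqref{eq:m} and~\eqref{eq:clique},
\[
\kappa=\frac1{|\log A|}\operatorname{arcosh}\frac{1+8p}{4(1-p)},\qquad
A=\frac{(\alpha+3\gamma)(\alpha+\beta+\gamma)}{(\alpha+2\gamma)(\alpha+\beta+2\gamma)} .
\]
For any $\beta\ne\gamma$, the walk is localized when $p$ is close to $1/4$ and delocalized when $p$ is close to $1$. The transition can also be crossed on a fixed graph. For $p=31/121$ and $\alpha=\gamma=1$, the walk is delocalized for $\beta<13$ and localized for $\beta>13$.
\end{example}

\begin{example}[Localization far from the percolation threshold]
Place $j$ copies of the triangle above in a row. In each copy, close one port of the two-port node with a leaf. Join its other port to the one-port node of the next copy, if there is one. This gives a type with two ports, whose gains are $A^{\pm j}$ by the argument for~\eqref{eq:cascade}. Add this type to any model with a fixed positive frequency. If $\beta\neq\gamma$, then~\eqref{eq:m} gives $\kappa=O(1/j)$. So an arbitrarily small fraction of communities of maximum degree four can localize the walk and make its mixing time exceed any given power of $n$.
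\end{example}

\section{Proofs of the estimates on the limit tree}\label{sec:tree}

The constants $c,C>0$ may depend on the model and on fixed exponents. Let $\Delta=\max_Hk_H$, and let $\eps_0>0$ be the smallest entry of the matrices $S_H$. We write $\bP_x$ for the law of $Y$ started at $x$ in a given graph, while $\PP$ averages over everything. Distances are measured between communities. Let $\tau_k$ be the first time at which $Y$ has visited $k$ distinct communities, and set
\[
\Phi_k(U)=\frac1k\sum_x\bP_x(Y\text{ visits }U\text{ before }\tau_k).
\]
For a branch $\sT$, let $r(\sT)$ be the probability that $Y$, started at the entry port, ever leaves $\sT$.

\begin{lemma}[Escape probabilities]\label{lem:escape}
For $0<s<\kappa$ and $t>0$,
\[
\PP\bigl(\sT\text{ is infinite},\ 1-r(\sT)<1/t\bigr)\le Ct^{-s}.
\]
\end{lemma}

\begin{proof}
Let $R=\inf\sum_{j\ge0}1/\omega(U_j)$, the infimum being over infinite rays $U_0,U_1,\dots$ from the root.

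\emph{Step (i): $1-r\ge\eps_0/(4R)$.} This is the usual comparison with the symmetrized chain, cf.~\cite{GaL}. Replace the communities of generation $\ell$ by one-port communities, and attach a one-port community with port $a$ above the root. By~\eqref{eq:cascade}, this finite chain has an invariant measure $\nu$ with $\nu(a)=1$ and with mass $\omega(U)$ at the entry port of $U$. Let $h(x)$ be the probability of reaching generation $\ell$ before $a$ from $x$. By invariance and harmonicity,
\[
Ph(a)=\tfrac12\sum_{x,y}\nu(x)P(x,y)\bigl(h(x)-h(y)\bigr)^2 .
\]
Keep only the steps from $a$ along one ray. By Cauchy--Schwarz, the right-hand side is at least $\frac12\bigl(1+\eps_0^{-1}\sum_j1/\omega(U_j)\bigr)^{-1}$. Let $\ell\to\infty$ and use $R\ge1$.

\emph{Step (ii): $R<\infty$ almost surely when $\sT$ is infinite.} Since $A_H(i,j)A_H(j,i)=1$, the intensity measure of $\log\omega$ in the first generation is symmetric. It is not concentrated at zero, and its total mass exceeds one. So for some $\ell$ the expected number of communities in generation $\ell$ with $\omega\ge2$ exceeds one. The resulting embedded branching process survives with positive probability, and then $R<\infty$. Moreover,
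\begin{equation}\label{eq:Rrec}
R=1+\min_{j\ne i}R_j/A_H(i,j),
\end{equation}
where the $R_j$ are independent copies of $R$. Hence $\PP(R=\infty)$ is a fixed point of the offspring generating function. Being less than one, it equals $q$.

\emph{Step (iii): the tail of $R$.} Let $F(t)=\PP(t<R<\infty)$, and let $a_0$ be the smallest gain. In~\eqref{eq:Rrec}, either exactly one sub-branch is infinite or at least two are. So for $t>1$,
\[
F(t)\le\sum_H\frac{p_H}{\bar k}q^{k_H-2}\sum_{i\ne j}F\bigl(A_H(i,j)(t-1)\bigr)+\Delta^2F\bigl(a_0(t-1)\bigr)^2 .
\]
Choose $\eta>0$ with $m(s)+\eta a_0^{-s}<1$. Choose $t_0$ so large that $(1-1/t_0)^{-s}(m(s)+\eta a_0^{-s})\le1$ and $\Delta^2F(a_0(t_0-1))\le\eta$. Let $D=\sup_{t>0}(F(t)-(t_0/t)^s)_+$, to which only $t\ge t_0$ contribute. Insert the bound $F(t)\le(t_0/t)^s+D$ on the right and use $m(-s)=m(s)$. This gives $D\le(m(0)+\eta)D$. As $m(0)+\eta<1$, we get $D=0$.
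\end{proof}

In the \emph{reflected chain} on a branch, an attempt to leave through the entry port of the root leads back to that same port.

\begin{lemma}[No preferred direction]\label{lem:anti}
For the reflected chain started at the entry port,
\[
\EE\max_z\bP(\tau_\ell<\infty,\ Y_{\tau_\ell}=z)\le Ce^{-c\ell}.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\PP(r\le1-\delta)>0$. Call a port \emph{leaky} if it leads to a sub-branch with $r\le1-\delta$. Under $\PP$, the types of the successively discovered communities are i.i.d., and $k_H-2$ has positive mean by~\eqref{eq:assume}. At time $\tau_\ell$, the first $\ell-1$ communities have $\sum(k_H-2)$ unused ports, and the branches behind these are independent of the past. Let $\mathcal A$ be the event that at least $c\ell$ of these communities have an unused leaky port. For $c$ small, Chernoff bounds give $\PP(\tau_\ell<\infty,\mathcal A^c)\le Ce^{-c\ell}$.

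Now fix the branch and the entry port $z$ of one of its communities. The function $h(x)=\bP_x(Y\text{ hits }z)$ is superharmonic. Call $U$ \emph{marked} if it has a leaky port $y$ whose sub-branch does not contain $z$. For such $y$,
\[
h(\bar y)\le(1-\delta)h(y)\le(1-\delta)\max_{y'\in U}h(\overline{y'}).
\]
Every exit of $U$ has probability at least $\eps_0$. So Jensen's inequality is uniformly strict, and $P\sqrt h\le(1-c)\sqrt h$ on marked communities. If $N_t$ is the number of times before $t$ spent in marked communities, then $(1-c)^{-N_t}\sqrt{h(Y_t)}$ is a supermartingale. On $\mathcal A\cap\{Y_{\tau_\ell}=z\}$ we have $N_{\tau_\ell}\ge c\ell$ and $h(Y_{\tau_\ell})=1$. Hence $\bP(\mathcal A,Y_{\tau_\ell}=z)\le e^{-c\ell}$ for every $z$, and the lemma follows.
\end{proof}

\begin{lemma}[Moments of the flux]\label{lem:flux}
For the root $U$ of $\TT$ and every integer $p\geq1$, we have $\sup_k\EE\Phi_k(U)^p<\infty$.
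\end{lemma}

\begin{proof}
For a branch, put $\phi(\sT)=k^{-1}\sum_{x\in\sT}\bP_x(Y\text{ leaves }\sT\text{ before }\tau_k)$. This depends only on $\sT$ and is bounded for fixed $k$. Since $\Phi_k(U)\le\Delta+\sum_i\phi(\sT_i)$, with the sum over the branches at $U$, it suffices to bound the moments of $\phi$.

Two independent branches joined at their entry ports form a tree rooted at a directed link, which satisfies the mass transport principle~\cite{AL}. Before $\tau_k$, a walker crosses fewer than $k$ links for the first time. Hence $\EE\phi\le1$.

Let $e$ range over the links into generation $\ell$, and let $\sT_e$ be the sub-branch behind $e$. Let $F_e$ be the probability that the chain, having just left $\sT_e$, ever leaves $\sT$ when $\sT_e$ is replaced by a reflection. This replacement can only increase the probability of leaving $\sT$, so
\begin{equation}\label{eq:phirec}
\phi(\sT)\le C_\ell+\sum_e\phi(\sT_e)F_e .
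\end{equation}
By mass transport, $\EE\sum_eF_e^2=\EE\sum_eh_e^2$, where $h_e$ is the probability that the reflected chain on $\sT$ ever crosses $e$. Under $\PP$, each first crossing of a link into generation $\ell$ is final with probability $\EE(1-r)>0$. So the number of such links crossed has a geometric tail, and $\EE(\sum_eh_e)^2\le C$. A first crossing of $e$ happens at some $\tau_j$ with $j>\ell$, so Lemma~\ref{lem:anti} gives $\EE\max_eh_e\le Ce^{-c\ell}$. By Cauchy--Schwarz we can fix $\ell$, independently of $k$, with $\EE\sum_eF_e^2\le1/2$.

Raise~\eqref{eq:phirec} to a power $p\ge2$. Given the generations before $\ell$, the $\phi(\sT_e)$ are independent copies of $\phi$, and each is independent of its own $F_e$. Bounding $F_e\le1$ in all mixed terms gives
\[
\EE\phi^p\le\tfrac12\EE\phi^p+C\Bigl(1+\max_{j<p}\EE\phi^j\Bigr)^p .
\]
The claim follows by induction on $p$.
\end{proof}

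The last estimate is standard for branching random walks. We include the proof because we need it in the lattice case as well.

\begin{lemma}[Deep finite branches]\label{lem:deep}
For $t\ge1$,
\[
ct^{-\kappa}\le\PP\Bigl(\max_{U\in\sT^*}\omega(U)>t\Bigr)\le\EE\,\#\{U\in\sT^*:\omega(U)>t\}\le Ct^{-\kappa}.
\]
The upper bound holds for all $t>0$.
\end{lemma}

\begin{proof}
Since $m(\kappa)=1$, weighting lines of descent by $\omega^\kappa$ turns $\log\omega$ into a random walk $(\Sigma_j)$ with bounded steps and drift $m'(\kappa)>0$. The expectation in the statement equals $\sum_j\EE[e^{-\kappa\Sigma_j};\Sigma_j>\log t]$. This is at most $Ct^{-\kappa}$, because the expected number of visits to a unit interval is bounded.

Let $\mathcal L$ be the set of communities at which $\omega$ exceeds $t$ for the first time along their line of descent. Then $\EE\sum_{U\in\mathcal L}\omega(U)^\kappa=1$, so $\EE|\mathcal L|\asymp t^{-\kappa}$. Splitting pairs at their last common ancestor and using the upper bound gives
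\[
\EE|\mathcal L|(|\mathcal L|-1)\le C\,\EE\sum_{U:\,\omega(U)\le t}(\omega(U)/t)^{2\kappa}\le Ct^{-\kappa}.
\]
The lower bound follows from the second moment inequality.
\end{proof}

\section{Proofs of locality and moment bounds}\label{sec:finite}

In this section we drop the conditioning on short cycles and define $Y$ by~\eqref{eq:P}. Statements that hold whp, or that assert tightness, remain true after conditioning. We use the scales
\[
L=\lceil\log^2n\rceil,\qquad M=\bigl\lceil e^{(\log n)^{1/4}}\bigr\rceil,\qquad J=\bigl\lceil\sqrt{\log n}\,\bigr\rceil .
\]
Write $\cC_1$ for the giant and $\cC_2$ for the core. The \emph{kernel} is obtained from the core by suppressing the communities with exactly two core links.

An \emph{exploration} reveals partners of ports one at a time. A port of a discovered community is \emph{open} until its partner is revealed. A \emph{collision} occurs when the revealed partner lies in a community that was already discovered. We use three standard facts about the configuration model with bounded degrees.
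\begin{enumerate}
\item[(F1)] If at most $b\le n^{1/10}$ communities are discovered, each step is a collision with conditional probability at most $Cb/n$. Each collision-free outcome has $1+O(bn^{-1/3})$ times its probability in the limit tree.
\item[(F2)] Whp the giant has linear size and all other components have fewer than $L$ communities. The giant converges locally in probability to $\TT$ conditioned to be infinite, see~\cite{MR,vdH}. A given port carries a pendant tree with more than $j$ communities with probability at most $Ce^{-cj}$. In particular, local convergence also holds with the core and the traps marked.
\item[(F3)] Whp the kernel has linear size, and every set $D$ of at most half of its vertices has at least $\delta|D|$ boundary edges, for a constant $\delta>0$.
\end{enumerate}
Fact (F1) follows by counting unmatched ports. The bound on pendant trees holds because the number of open ports in an exploration has positive drift during the first $cn$ steps, and because these steps are all collision-free with probability at most $e^{-c'n}$. For (F3), the kernel of $\Gamma_n$ is, given its degrees, a configuration model with degrees between $3$ and $\Delta$, and such a graph is whp an expander~\cite{BKW}.

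\begin{lemma}[Large sets are close]\label{lem:close}
Let $\log^{-9}n\le\theta\le1/2$. With probability at least $1-\theta-o(1)$, any two sets of at least $\theta n$ communities of the giant are at distance at most $C\log^2(1/\theta)$.
\end{lemma}

\begin{proof}
Let $D_j$ be the set of communities of the giant at distance more than $j$ from the kernel, where $j=O(\log\log n)$. If $\TT$ is infinite, then, except with probability $Ce^{-cj}$, some community within distance $j$ of the root has three ports that lead to infinite subtrees. Couple the ball of radius $2J$ in $\Gamma_n$ with $\TT$ by (F1). The corresponding community lies in the kernel unless one of its ports carries a pendant tree with more than $J$ communities. So (F2) gives $\EE|D_j|\le Cne^{-cj}$.

By Markov's inequality there are $j_1,j_2=O(\log(1/\theta))$ such that, with probability at least $1-\theta$,
\[
|D_{j_1}|\le\theta n/2\quad\text{and}\quad|D_{j_2}|\le\delta\theta'n/2,\qquad\text{where }\theta'=\theta\Delta^{-j_1-1}/2 .
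\]
Each of the two sets then has at least $\theta'n$ kernel vertices within distance $j_1$. At most $|D_{j_2}|$ kernel edges have length more than $2j_2+2$. By (F3), a set of at least $\theta'n$ kernel vertices grows by a factor $1+c$ along the other edges, until it contains more than half of the kernel. This takes $O(\log(1/\theta))$ steps, each of length at most $2j_2+2$.
\end{proof}

If the communities of $x$ and $z$ are at distance $d$, then $Y$ can move from $x$ to $z$ in at most $d+2$ steps. Hence
\begin{equation}\label{eq:lip}
\mu(z)\ge\eps_0^{d+2}\mu(x).
\end{equation}
By the normalization, each of the inequalities $\mu\le4$ and $\mu\ge1/4$ holds on at least $3/8$ of the ports of the giant. So Lemma~\ref{lem:close} and~\eqref{eq:lip} show that
\begin{equation}\label{eq:tight}
\log\mu\text{ at a uniform port of the giant is tight.}
\end{equation}
We compare $\mu$ with the occupation measures
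\[
\mu_k(z)=\frac1k\sum_x\bE_x\#\{t<\tau_k:Y_t=z\},\qquad k\ge2 .
\]
The value $\mu_k(z)$ depends only on the ball of radius $k$ around $z$. On the giant,
\begin{equation}\label{eq:almost}
\|\mu_kP-\mu_k\|_1\le\frac{2N}k,\qquad\mu_k(U)\ge\Phi_k(U),\qquad\frac1{|\cC_1|}\sum_{U\in\cC_1}\Phi_k(U)\ge\frac12 .
\end{equation}
The first bound comes from a telescoping sum. The last holds because every walker visits $k-1$ communities before $\tau_k$.

\begin{proposition}[Locality]\label{prop:local}
There are constants $c_k\asymp1$ such that, at a uniform port of the giant, $c_k\mu_k/\mu\to1$ in probability as first $n\to\infty$ and then $k\to\infty$. On $\TT$ conditioned to be infinite, $c_k\mu_k$ converges in probability to a finite positive limit $\mu_\infty$.
\end{proposition}

\begin{proof}
Put $b=\mu+\mu_k$, $b'=bP$, $u=\mu/b$ and $u'=\mu/b'$. Both $u$ and $u'$ take values in $[0,1]$. Since $\mu P=\mu$, the value $u'(y)$ is the average of $u(x)$ with weights $b(x)P(x,y)$. Therefore
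\[
\sum_{x,y}b(x)P(x,y)\bigl(u(x)-u'(y)\bigr)^2=\sum_y\mu(y)^2\Bigl(\frac1{b(y)}-\frac1{b'(y)}\Bigr)\le\|b-b'\|_1 .
\]
Also $\mu(u-u')^2\le\mu|u-u'|\le|b-b'|$ pointwise. Together with~\eqref{eq:almost}, these bounds give
\begin{equation}\label{eq:energy}
\sum_{x,y}\mu(x)P(x,y)\bigl(u(x)-u(y)\bigr)^2\le8N/k .
\end{equation}

Let $\bar u$ be a median of $u$, and fix a small $\theta>0$. Suppose that $2\theta n$ communities have a port with $u\ge\bar u+\theta$. On the event of Lemma~\ref{lem:close}, at least $\theta n$ of them are within distance $d=C\log^2(1/\theta)$ of a port with $u\le\bar u$. As degrees are bounded, there are then at least $c(\theta)n$ pairs $(x,y)$ with $P(x,y)>0$ and $|u(x)-u(y)|\ge\theta/(d+2)$. By~\eqref{eq:tight} and~\eqref{eq:energy}, this has vanishing probability in the double limit. The same argument applies to $u\le\bar u-\theta$. So $u-\bar u\to0$ in probability at a uniform port.

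Next we check that $\bar u$ stays away from $0$ and $1$. On the infinite tree, $\mu_k$ of the root is at most $\Phi_k$ times the maximal expected number of visits to the root. It is thus tight, by Lemmas~\ref{lem:escape} and~\ref{lem:flux}. By~\eqref{eq:almost}, (F2), Lemma~\ref{lem:flux} and the Paley--Zygmund inequality, it is also at least $1/4$ with probability at least $c$, uniformly in $k$. In view of~\eqref{eq:tight}, the number $\lambda=(1-\bar u)/\bar u$ therefore has a tight logarithm, and $\mu_k/(\lambda\mu)\to1$ in probability.

Choose $c_k$ so that the average of $c_k\mu_k/(1+c_k\mu_k)$ over the ports of the giant tends to $1/2$ as $n\to\infty$. This is possible by (F2). Comparing with the normalization of $\mu$ and using~\eqref{eq:tight}, we get $c_k\lambda\to1$ in probability. This proves the first claim. By (F2), it also shows that $\log(c_k\mu_k)$ is Cauchy in probability on the infinite tree, which gives the second.
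\end{proof}

Proposition~\ref{prop:local} leaves open that a small set of communities holds most of the mass for some non-local reason. The rest of this section excludes this.

\begin{lemma}[Flux on the finite graph]\label{lem:fluxn}
For every integer $p\ge1$, we have $\EE\Phi_k(U)^p\le C$ uniformly in $k\le M$ and in the community $U$ of $\Gamma_n$.
\end{lemma}

\begin{proof}
Expand $\Phi_k(U)^p$ as a sum over $p$ trajectories, each stopped on reaching $U$. Their union is a connected subgraph with at most $pk$ communities. By (F1) and Lemma~\ref{lem:flux}, the terms in which it is a tree contribute at most $C$.

For the other terms, declare $U$ discovered, and let $p$ walkers with independent uniform starting ports explore the graph in turn. Count a start in a discovered community as a collision. Connecting all walkers to $U$ takes $p$ collisions, and a cycle takes one more. So these terms contribute at most $(N/k)^p(Ck^2/n)^{p+1}=o(1)$.
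\end{proof}

Let $c_1=\EE(1-r(\sT))/2$ and $c_0=c_1/32$. Call a port $z$ \emph{spreading} if
\[
\sum_{z'}\min\bigl\{\bP_z(Y_{\tau_L}=z'),\ n^{-1}\log^8n\bigr\}\ge c_0 .
\]

\begin{lemma}[A good exit]\label{lem:exit}
Fix $\eps\in(0,1]$. Suppose that an exploration has discovered a set $B$ of at most $\log^4n$ communities with at least $\eps L$ open ports. Then, with conditional probability $1-O(n^{-10})$, there is an open port $y$ such that $\bar y$ is spreading and $\bP_{\bar y}(Y\text{ avoids }B\text{ up to time }\tau_M)\ge c_0$.
\end{lemma}

\begin{proof}
Choose open ports $y_1,\dots,y_\ell$ with $\ell=\lceil\eps L\rceil$. Put
\[
f_i=\bP_{\bar y_i}(Y\text{ avoids }B\text{ up to }\tau_M),\qquad
\chi_i=\sum_z\bP_{\bar y_i}(Y\text{ avoids }B\text{ up to }\tau_L,\ Y_{\tau_L}=z)^2 .
\]
Start an independent walker at each $\bar y_i$, and stop it at $\tau_M$ or on entering $B$. Call it successful if it does not enter $B$. Reveal the walkers in turn, skipping those whose port $y_i$ is no longer open. A revealed walker closes at most one other port of $B$, so at least $\ell/2$ walkers are revealed. By (F1), each of them succeeds with conditional probability at least $c_1$. So there are at least $c_1\ell/4$ successes, except with probability $e^{-c\ell}$. On a graph with $\sum_if_i<c_1\ell/8$, so many successes have probability at most $1/2$. Hence, with probability at least $1-2e^{-c\ell}$, we have $\sum_if_i\ge c_1\ell/8$, and then at least $2c_0\ell$ indices satisfy $f_i\ge2c_0$.

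Next let $I\subset\{1,\dots,\ell\}$, and run two walkers from each $\bar y_i$, $i\in I$, in turn. If all earlier pairs avoided $B$, the next port $y_i$ is still open. The next pair has a collision with probability at most $Cn^{-1}\log^6n$. By Lemma~\ref{lem:anti}, the probability that it avoids $B$ and ends at a common port without any collision is at most $Ce^{-cL}$. Thus $\EE\prod_{i\in I}\chi_i\le(Cn^{-1}\log^6n)^{|I|}$. By a union bound over $I$, the probability that at least $c_0\ell$ indices have $\chi_i>n^{-1}\log^7n$ is at most $2^\ell(C/\log n)^{c_0\ell}$.

So, with the stated probability, some index has $f_i\ge2c_0$ and $\chi_i\le n^{-1}\log^7n$. The measure appearing in $\chi_i$ has mass at least $f_i$, and its atoms larger than $n^{-1}\log^8n$ have total mass at most $1/\log n$. Hence $\bar y_i$ is spreading.
\end{proof}

For $U$ in the giant, let $V_U=\#\{t<\tau_M:Y_t\in U\}$ and $g(U)=\max_{x\in U}\bE_xV_U\ge1$.

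\begin{lemma}[Number of returns]\label{lem:returns}
For $j\in\{1,2\}$ and $0<s<j\kappa$, we have $\sum_{U\in\cC_j}g(U)^s=O_\PP(n)$.
\end{lemma}

\begin{proof}
Fix $U$ and $s'\in(s,j\kappa)$. We explore in three stages.
\begin{enumerate}
\item Run a breadth-first search from $U$ for at most $J$ generations. Stop when a generation ends with no open port or with at least $L$ open ports. If neither happens, call $U$ \emph{thin}.
\item Behind each port of $U$, continue until $L$ communities are found or no open port is left.
\item Run $Y$ from a uniform port of $U$ until $\tau_M$.
\end{enumerate}
At most $2M$ communities are discovered, so the probability of a collision is at most $CM^2/n$. Split the first stage into blocks of $C\log\log n$ generations. By supercriticality, each block ends the search with conditional probability at least $c$. Considering separately each block or stage that could contain the collision, we get
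\[
\PP(U\text{ is thin and there is a collision})\le CJM^2n^{-1}e^{-cJ/\log\log n}=o(1/n).
\]

Let $\Omega$ be the event that the giant has linear size and that the conclusion of Lemma~\ref{lem:exit} holds for every first stage that ends with at least $L$ open ports. It holds whp. On $\Omega$, if $U$ is in the giant and is not thin, then $Y$ can walk straight to a good exit and reach $\tau_M$ without returning to $U$. This has probability at least $c_0\eps_0^{J+1}$, so $g(U)\le e^{CJ}$.

If $U\in\cC_j$ and there is no collision, then the second stage finds $L$ communities behind at least $j$ ports. In $\TT$ these $j$ branches are infinite, except with probability $Ce^{-cL}$. The number of visits to the root of $\TT$ is dominated by a geometric variable with parameter $\eps_0\max_i(1-r(\sT_i))$. Lemma~\ref{lem:escape}, independence of the branches and (F1) give
\[
\PP(U\in\cC_j,\ V_U>t,\text{ no collision},\ \Omega)\le Ct^{-s'}+Ce^{-cL}.
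\]

Restarting the count of visited communities can only delay $\tau_M$. So $\bE_xV_U^2\le2g(U)^2$ by the Markov property, and $\bP_x(V_U\ge g(U)/2)\ge1/8$ for a maximizing port $x$. Combining these estimates,
\[
\PP\bigl(\Omega,\ U\in\cC_j,\ g(U)>t\bigr)\le Ct^{-s'}+CM^2n^{-1}\one\{t\le e^{CJ}\}+o(1/n)
\]
uniformly in $t\geq 1$. Taking $t=n^{1/s}$ shows that whp $g\le n^{1/s}$ on $\cC_j$. Integrating up to this level gives $\EE[g(U)^s;\Omega,U\in\cC_j,g(U)\le n^{1/s}]\le C$.
\end{proof}

For a randomized stopping time $\sigma$ with finite mean, write $K(x,z)=\bP_x(Y_\sigma=z)$ and $\cG(x,z)=\bE_x\#\{t<\sigma:Y_t=z\}$. We use the occupation identity $\cG(P-I)=K-I$, see~\cite{AF}.

Put $d_n=\lceil(\log\log n)^3\rceil$. A probability measure $\nu\le Cn^{-1}\log^8n$ on the ports of the giant is at least $1/(2N)$ on at least $cn/\log^8n$ ports. So by Lemma~\ref{lem:close}, whp, for every such $\nu$,
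\begin{equation}\label{eq:cover}
\text{all but $o(n)$ communities of the giant are within distance $d_n$ of }\{\nu\ge1/(2N)\}.
\end{equation}

\begin{lemma}[Stopping rules]\label{lem:stop}
Whp there are randomized stopping times $\sigma,\sigma'\ge1$, with kernels $K,\cG$ and $K',\cG'$, such that for all ports $x,x',z$ and communities $U$ of the giant:
\begin{enumerate}
\item[$(a)$] $K(x,z)\le Cn^{-1}\log^8n$ and $\sum_x\cG(x,U)\le g(U)\bigl(3L^3\Phi_{3L^2}(U)+1\bigr)$;
\item[$(b)$] $\|K'(x,\cdot)-K'(x',\cdot)\|_{\rm TV}\le1-M^{-o(1)}$ and $\sum_U\cG'(x,U)/g(U)\le CL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a community \emph{good} if the partner of one of its ports is spreading. Let a walker from a fixed port explore the graph until $\tau_L$. At each revealed link, the number of open ports has a bounded increment with conditional mean at least $c$. So the probability that $\tau_L$ is reached with fewer than $cL$ open ports is at most $Ce^{-cL}$. By Lemma~\ref{lem:exit}, the walker reaches $\tau_L$ without visiting a good community with probability $O(n^{-10})$. By Markov's inequality and a union bound, whp every port $x$ of the giant satisfies
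\[
\bP_x(Y\text{ visits a good community by time }\tau_L)\ge1/2 .
\]

Define a \emph{round} as follows. Run $Y$ until it is in a good community or has visited $L$ communities, and make one more step. If the resulting port $z$ is not spreading, the round ends without acceptance. Otherwise restart the count and run until $\tau_L$. Accept the final port $z'$ with probability $\min\{1,n^{-1}\log^8n/\bP_z(Y_{\tau_L}=z')\}$.

A round visits at most $2L$ communities and is accepted with probability at least $\eps_0c_0/2$. It is accepted at a given port with probability at most $n^{-1}\log^8n$. Let $\sigma$ be the end of the first accepted round. The number of rounds has a geometric tail, which gives the bound on $K$. Since $2L<M$,
\[
\cG(x,U)\le g(U)\,\bE_x\#\{\text{rounds that visit }U\}.
\]
Summing over $U$ gives $\sum_U\cG(x,U)/g(U)\le CL$. The first $L$ rounds end before $\tau_{3L^2}$, and the expected number of later rounds is at most $Ce^{-cL}$. Summing over $x$ therefore gives the second bound in $(a)$.

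Let $\sigma'$ be $\sigma$ plus an independent uniform element of $\{0,\dots,d_n+2\}$. By~\eqref{eq:cover}, we have $K'(x,z)\ge\eps_0^{d_n+2}/(2N(d_n+3))$ for all but $o(n)$ ports $z$ of the giant. Since $d_n=o(\log M)$ and $g\ge1$, this proves $(b)$.
\end{proof}

\begin{proposition}[Moment bounds]\label{prop:moments}
For $j\in\{1,2\}$ and $0<s<j\kappa$, we have $\sum_{U\in\cC_j}\mu(U)^s=O_\PP(n)$.
\end{proposition}

\begin{proof}
Write $\langle f\rangle=n^{-1}\sum_{U\in\cC_1}f(U)$ and $\Lambda(U)=\mu(U)/g(U)$. By Lemma~\ref{lem:returns} and H\"older's inequality, it suffices to show that $\langle\Lambda^p\rangle=O_\PP(1)$ for every integer $p$. We interpolate between a rough pointwise bound and a sharp bound in the mean.

\emph{Step (i): the rough bound.} Let $\nu$ be a stationary law of $K$, so that $\nu\le Cn^{-1}\log^8n$. The measure $\nu\cG$ is $P$-invariant, so $\mu=\lambda\nu\cG\ge\lambda\nu$ for some $\lambda>0$. By~\eqref{eq:cover}, some port with $\nu\ge1/(2N)$ is within distance $d_n$ of a port with $\mu\le4$. Then~\eqref{eq:lip} gives $\lambda\le NM^{o(1)}$, and Lemma~\ref{lem:stop}$(a)$ yields
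\begin{equation}\label{eq:rough}
\Lambda\le M^{o(1)}(\Phi_{3L^2}+1).
\end{equation}

\emph{Step (ii): the bound in the mean.} The signed measure $\mu_M(P-I)$ has total mass zero. By~\eqref{eq:almost} and Lemma~\ref{lem:stop}$(b)$, the series $\xi=\sum_{i\ge0}\mu_M(P-I)(K')^i$ converges, with $\|\xi\|_1\le NM^{-1+o(1)}$. By the occupation identity, $\mu_M+\xi\cG'$ is $P$-invariant, so it equals $\lambda'\mu$ for some real $\lambda'$. Hence, whp,
\begin{equation}\label{eq:sharp}
\bigl\langle|\lambda'\mu-\mu_M|/g\bigr\rangle\le CL\|\xi\|_1/n\le M^{-1/2}.
\end{equation}
By~\eqref{eq:almost}, Lemma~\ref{lem:fluxn} and the Paley--Zygmund inequality, the fraction of communities with $\mu_M\ge1/4$ is bounded away from zero in probability. Both $\mu$ and $g$ are tight at a uniform community. So~\eqref{eq:sharp} forces $\lambda'>0$ whp and $1/\lambda'=O_\PP(1)$.

\emph{Step (iii): interpolation.} Put $D=(\Lambda-\Phi_M/\lambda')_+$. Since $\mu_M\le\Phi_Mg$, the bound~\eqref{eq:sharp} gives $\langle D\rangle=O_\PP(M^{-1/2})$. By~\eqref{eq:rough} and Lemma~\ref{lem:fluxn}, $\langle D^{2p-1}\rangle=O_\PP(M^{o(1)})$. Thus $\langle D^p\rangle\le\langle D\rangle^{1/2}\langle D^{2p-1}\rangle^{1/2}\to0$ in probability. Finally, $\langle\Phi_M^p\rangle=O_\PP(1)$ by Lemma~\ref{lem:fluxn}.
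\end{proof}

\section{Proofs of the power law, localization and mixing time}\label{sec:traps}

We now restore the conditioning on short cycles. Let $\cF$ be the set of ports of core communities that carry a pendant tree, and let $\sT_y$ be the trap at $y\in\cF$. By (F2), $|\cF|/n$ converges in probability to a constant $\zeta>0$, the empirical law of the traps converges to the law of $\sT^*$, and whp all traps have fewer than $L$ communities.

\begin{lemma}[The traps]\label{lem:traps}
\leavevmode
\begin{enumerate}
\item[$(a)$] Given the core and the unordered family of traps, the assignment of traps to the ports in $\cF$ is uniform.
\item[$(b)$] For $f\ge0$, we have $\EE\sum_{y\in\cF}f(\sT_y)\one\{|\sT_y|<L\}\le Cn\,\EE f(\sT^*)$.
\item[$(c)$] Let $\mathcal E_n^1,\dots,\mathcal E_n^k$ be disjoint sets of finite branches with $n\PP(\sT^*\in\mathcal E_n^i)\to\lambda_i<\infty$. Then the numbers of traps in these sets converge to independent Poisson variables with means $\zeta\lambda_i$.
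\end{enumerate}
\end{lemma}

\begin{proof}
Permuting the traps is a bijection on matchings that preserves the core and all cycles. This gives $(a)$, and $(b)$ follows from (F1).

For $(c)$ we compute the factorial moments of the numbers of traps with fewer than $L$ communities. Fix ports $y_1,\dots,y_\ell$ in distinct communities and shapes $\mathsf t_1,\dots,\mathsf t_\ell$ of size less than $L$. By (F1), before conditioning, the ports carry these shapes on disjoint sets of further communities with probability $(1+o(1))\prod_iq\,\PP(\sT^*=\mathsf t_i)$. Given this, the remaining ports are matched uniformly. Let $\chi(y)$ be the probability that at least two of $k_H-1$ independent branches are infinite, where $H$ is the type of the community of $y$. By (F1) and (F2), all $\ell$ communities lie in the core with probability $\prod_i\chi(y_i)+o(1)$, uniformly in the shapes.

Up to an arbitrarily small error, this last event is decided by bounded neighborhoods. Revealing these neighborhoods and the shapes does not change the limiting probability of having no short cycle. So the same asymptotics hold after conditioning. Tuples with two ports in one community form a fraction $O(1/n)$ of all tuples, and they are negligible by (F1). Since $n^{-1}q\sum_y\chi(y)\to\zeta$, the factorial moments converge to those of the stated Poisson variables.
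\end{proof}

By Proposition~\ref{prop:local} and (F2), the empirical law of $(\mu(y))_{y\in\cF}$ converges in probability to the law of a variable $\mathsf a\in(0,\infty)$. By Proposition~\ref{prop:moments}, its moments of order less than $2\kappa$ converge as well, to finite limits.

Up to a scalar, the restriction of $\mu$ to the core is the invariant measure of the chain reflected at the ports in $\cF$, which depends only on the core. Multiply $\mu$ by a factor $1+o_\PP(1)$ so that $|\cF|^{-1}\sum_{y\in\cF}\mu(y)^\kappa=\EE\mathsf a^\kappa$. This affects none of the statements, and it makes $(\mu(y))_{y\in\cF}$ a function of the core. By~\eqref{eq:pullback} and~\eqref{eq:cascade},
\begin{equation}\label{eq:wtrap}
w(v)\asymp\mu(y)\,\omega(U)\qquad\text{for every node $v$ of a community }U\in\sT_y .
\end{equation}
More precisely, the total $w$-weight of the trap is $\mu(y)\,\Xi(\sT_y)$, where $\Xi$ depends only on the shape of the trap and $\Xi\ge c\max\omega$.

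\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $W=\sum_x\mu_\infty(x)\vartheta(x,o)$, the sum being over the ports of the root community. Since $Z_n\pi=w$ and each $\mu_k$ is local,~\eqref{eq:local} follows from Proposition~\ref{prop:local} and (F2).

For the tail, we split the nodes with $w(v)>t$ into two groups. By Proposition~\ref{prop:moments}, those in the core have limiting density at most $Ct^{-s}$ for any $s\in(\kappa,2\kappa)$. For the others, Lemma~\ref{lem:traps}$(a)$ shows that the empirical law of the pairs $(\mu(y),\sT_y)$ converges to that of an independent pair $(\mathsf a,\sT^*)$. The sizes of the traps are uniformly integrable by Lemma~\ref{lem:traps}$(b)$. So by~\eqref{eq:wtrap}, the limiting density of this group lies between $cF(Ct)$ and $CF(ct)$, where
\[
F(t)=\EE\,\#\{U\in\sT^*:\mathsf a\,\omega(U)>t\}.
\]
As $\mathsf a>0$ and $\EE\mathsf a^\kappa<\infty$, Lemma~\ref{lem:deep} gives $F(t)\asymp t^{-\kappa}$ for $t$ bounded away from zero.
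\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Put $t_n=n^{1/\kappa}$. We first show that, for every value of $\kappa$ and every $s\in(\kappa,2\kappa)$,
\begin{equation}\label{eq:extreme}
\sum_{v\in V_n}w(v)^s=O_\PP(t_n^s)\qquad\text{and}\qquad\max_vw(v)\asymp_\PP t_n .
\end{equation}
By Lemmas~\ref{lem:deep} and~\ref{lem:traps}$(b)$, some trap has a weight $\omega>bt_n$ with probability at most $Cb^{-\kappa}+o(1)$. By the same lemmas, the sum of $\omega^s\one\{\omega\le bt_n\}$ over all traps of size less than $L$ has expectation at most $Cb^{s-\kappa}t_n^s$. So the sum of $\omega^s$ over all traps is $O_\PP(t_n^s)$. Averaging over the assignment in Lemma~\ref{lem:traps}$(a)$ and using~\eqref{eq:wtrap} multiplies this by at most $C|\cF|^{-1}\sum_y\mu(y)^s=O_\PP(1)$. The core contributes $O_\PP(n)=o_\PP(t_n^s)$ by Proposition~\ref{prop:moments}. This proves the upper bounds in~\eqref{eq:extreme}.

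By Lemma~\ref{lem:deep} and Lemma~\ref{lem:traps}$(c)$, applied along subsequences,
\begin{equation}\label{eq:two}
\lim_{\eps\to0}\liminf_{n\to\infty}\PP\bigl(\text{at least two traps have }\max\omega>\eps t_n\bigr)=1 .
\end{equation}
The trap with the largest weight is attached at a uniform port $y\in\cF$, where $\log\mu(y)$ is tight. This gives the lower bound in~\eqref{eq:extreme}.

$(i)$ Apply Proposition~\ref{prop:moments} to the giant with $s\in(1,\kappa)$. The weights $w(v)$ are then uniformly integrable in probability, so $Z_n/|V_n|\to\EE W$ by Theorem~\ref{thm:local}. H\"older's inequality gives $\pi(D)\le O_\PP(1)(|D|/n)^{1-1/s}$ simultaneously for all $D\subset V_n$. The order of the maximum follows from~\eqref{eq:extreme}.

$(ii)$ Here $\EE W=\infty$, so $Z_n/n\to\infty$ in probability. On the other hand, $w(o_n)$ is tight and $\max_vw(v)=O_\PP(n)$.

$(iii)$ Choose $s\in(\kappa,\min\{1,2\kappa\})$. Since $\max w\le Z_n\le(\sum w^s)^{1/s}$, we get $Z_n\asymp_\PP t_n$ from~\eqref{eq:extreme}. Hence $\pi(o_n)\asymp_\PP1/t_n$ and $\sum_v\pi(v)^s=O_\PP(1)$. Outside the $k$ heaviest nodes we have $\pi(v)\le1/k$. So the total mass outside them is at most $k^{s-1}\sum_v\pi(v)^s$, which proves localization.

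Assume now the non-lattice condition. The variable $\Xi=\Xi(\sT^*)$ is the tree-sum solution of $\Xi=Q+\sum_jA_j\Xi_j$. Here $Q>0$ is the weight of the root community, the $A_j$ are the gains to its children, listed in random order, and the $\Xi_j$ are independent copies of $\Xi$. We use the following special case of~\cite[Theorem 4.1]{JOC}. Suppose that $Q$, the $A_j$ and their number are bounded, that $\log A_1$ is non-arithmetic, and that $\EE\sum_jA_j^\kappa=1$ and $\EE\sum_jA_j^\kappa\log A_j>0$ for some $\kappa\in(0,1]$. Then $t^\kappa\PP(\Xi>t)$ has a finite limit. These hypotheses hold here, and the limit is positive by Lemma~\ref{lem:deep}.

By Lemma~\ref{lem:traps}$(c)$, the points $\Xi(\sT_y)/t_n$ converge on $(0,\infty]$ to a Poisson process with intensity proportional to $t^{-\kappa-1}dt$. By Lemma~\ref{lem:traps}$(a)$, the factors $\mu(y)$ become independent marks distributed as $\mathsf a$. Multiplying the points by these marks only changes the intensity by the factor $\EE\mathsf a^\kappa$.

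It remains to discard the small points and the core. By subadditivity and Lemma~\ref{lem:traps}$(a)$,$(b)$,
\[
\Bigl(\sum_{y:\,\Xi(\sT_y)\le\eps t_n}\frac{\mu(y)\Xi(\sT_y)}{t_n}\Bigr)^s\le\sum_{y:\,\Xi(\sT_y)\le\eps t_n}\Bigl(\frac{\mu(y)\Xi(\sT_y)}{t_n}\Bigr)^s=O_\PP(\eps^{s-\kappa}).
\]
The core has total weight $O_\PP(n^{1/s})=o_\PP(t_n)$ by Proposition~\ref{prop:moments}. So the ranked weights of the traps and $Z_n$, all divided by $t_n$, converge jointly to the ranked Poisson points and their sum. Their ratios have law $\mathrm{PD}(\kappa,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
\emph{Lower bound.} Let $D_y$ be the set of directed edges that end in the trap $\sT_y$. Then $\vec\pi(D_y)=\mu(y)\Xi(\sT_y)/Z_n$, while the stationary flow out of $D_y$ is $\mu(y)/Z_n$. Started from $\vec\pi$ conditioned on $D_y$, the edge chain is therefore outside $D_y$ at time $t$ with probability at most $t/\Xi(\sT_y)$. Fix $\eps>0$. By~\eqref{eq:two}, whp two traps have $\Xi\ge n^{1/\kappa-\eps}$, and one of them has $\vec\pi(D_y)\le1/2$. So whp $t_{\rm mix}\ge n^{1/\kappa-\eps}/4$.

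\emph{Upper bound.} Identify each port with the directed edge that enters it. By Lemma~\ref{lem:returns}, whp $\max g\le n^{1/\kappa+\eps}$. A stay in a community has bounded mean length. So by Lemma~\ref{lem:stop}$(b)$, the rule $\sigma'$ defines a stopping time of the edge chain with mean at most $CLn^{1/\kappa+\eps}$. Let $\vec\cG$ be its occupation kernel, so that $\vec\cG(I-\vec P)=I-K'$.

For a directed edge $e$, let $\nu_e$ be the law of the first port reached from $e$. Then $\delta_e-\nu_e=\eta_e(I-\vec P)$, where $\eta_e$ is an occupation measure of bounded mass. For two directed edges $e,e'$, put $\xi=\sum_{i\ge0}(\nu_e-\nu_{e'})(K')^i$. Lemma~\ref{lem:stop}$(b)$ gives $\|\xi\|_1\le M^{o(1)}$, and
\[
\delta_e-\delta_{e'}=\psi(I-\vec P),\qquad\text{where }\psi=\eta_e-\eta_{e'}+\xi\vec\cG\text{ and }\|\psi\|_1\le n^{1/\kappa+2\eps}.
\]
Summing a telescoping series gives $\|t^{-1}\sum_{j<t}(\delta_e-\delta_{e'})\vec P^j\|_{\rm TV}\le n^{1/\kappa+2\eps}/t$. Averaging over $e'$ with law $\vec\pi$ shows that whp $t_{\rm mix}\le\lceil4n^{1/\kappa+2\eps}\rceil$.
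\end{proof}

\end{document}
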